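# Balanced penalty loadings for the square-root Lasso under near collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact copies of a regressor leave the $\sqrt{\mathrm{Lasso}}$ fit unchanged, but near copies of the relevant regressors can make it inconsistent even when the design impact factor equals one. We show that the penalty loadings, introduced to handle heteroscedasticity, can repair this. For every design we compute suitable loadings in polynomial time from the Gram matrix alone. They differ from one another by a factor of at most $3/2$. Under sub-Gaussian noise they give the rate $\sigma\sqrt{s\log p/n}$ whenever the relevant regressors are five steps apart in the graph of nonzero correlations, with no eigenvalue, coherence or smoothness condition. Under slightly more than logarithmic separation, the error comes arbitrarily close to the minimax constant of the orthogonal design. For Gaussian regressors, the rate extends to noiseless data and to noise without moments. Finally, for any design and any family of sign patterns, a convex program finds loadings that, on most patterns, nearly match the best loadings with a positive design impact factor.

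## 1. Introduction

Suppose that outcomes follow the regression model
$$
y_i=f(z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
with fixed covariates $z_i$ and unknown scale $\sigma$. We approximate $f(z_i)$ by $x_i'\beta_0$, where $x_i=P(z_i)$ collects $p$ transformations of $z_i$ and $\beta_0$ has $s$ nonzero entries. A rich dictionary contains many transformations that are almost identical, such as splines with neighboring knots or bumps with neighboring widths.

Belloni, Chernozhukov and Wang [3] study $\sqrt{\mathrm{Lasso}}$ in this model and give each regressor its own penalty loading to account for heteroscedasticity. They bound the prediction error through a design impact factor $\bar\kappa$ and a noise impact factor $\varrho_c$. Their lower bound on $\bar\kappa$ survives the duplication of any regressor, and $\varrho_c$ survives the duplication of irrelevant ones. Near copies of a relevant regressor are another matter. The estimator can spread a large coefficient over them at almost no extra penalty, and use their differences to fit noise. This suggests a question about the objects of [3]: *can the loadings be chosen from the design so that the noise impact factor is no longer needed?*

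There is a substantial literature on correlated designs. Fast rates for $\ell_1$ methods usually rest on restricted eigenvalues [4], weighted compatibility factors [12] or small coherence [10]. Entropy bounds [25] improve on the slow rate but depend on the size of the coefficients. Bühlmann et al. [7] cluster the regressors first. Kelner et al. [17] compute a rescaling that restores an eigenvalue condition when one exists. For separated atoms of a continuous dictionary, fast rates are known when the correlation kernel is smooth and suitably curved at the diagonal [6, 8, 22]. General characterizations of the error or the sample size [2, 20, 21] involve geometric quantities that can be large for the designs considered here. To our knowledge, no earlier result gives the rate $\sigma\sqrt{s\log p/n}$ for an $\ell_1$ method while leaving the regressors near the support unrestricted.

Our first contribution is a new choice of loadings. The usual choice gives every score the same probability of exceeding its penalty. We ask instead that every score have a fair probability of exceeding its penalty *by more than all the others do*. Such balanced loadings exist for every design and can be computed by linear programming.

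The second contribution is a finite-sample bound in terms of a single design quantity. This quantity is at least one for every design when $s=1$, and for every design in which the relevant regressors are five steps apart in the correlation graph. It is also bounded below by a block restricted eigenvalue that ignores collinearity within blocks. The estimator needs no knowledge of $s$, $\sigma$ or the blocks. With equal loadings the same conclusion is false.

The third contribution concerns constants and extreme cases. Under wider separation, collinearity does not affect even the leading constant of the error. For Gaussian regressors with a known covariance, we cover noiseless data and arbitrary noise independent of the regressors.

The final contribution drops separation. For any design and any family of sign patterns, a convex program produces loadings that compete with the best ones, in a sense made precise in Section 5.

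*Notation.* We write $\mathbb E_n$ for the average over $i\le n$, $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function and $g$ for a standard Gaussian vector. The vector $\delta_N$ agrees with $\delta$ on $N$ and vanishes elsewhere. The matrix $U$ has columns $u_j=n^{-1/2}(x_{ij})_{i\le n}$, so the prediction norm is $\|\delta\|_{2,n}=\|U\delta\|$. We set $\widehat Q(\beta)=\mathbb E_n[(y-x'\beta)^2]$ and $\sigma_n=\sigma\{\mathbb E_n[\varepsilon^2]\}^{1/2}$. Throughout, $p\ge2$ and $0<\alpha\le1/2$.

## 2. Setting and estimators

**Condition M.** The data obey (1.1), and $\|u_j\|=1$ for all $j$. The vector $\beta_0\neq0$ is fixed, with support $T$, sign vector $\varsigma$, $s=|T|$ and $c_s^2=\mathbb E_n[(f-x'\beta_0)^2]$. For some $K>0$,
$$
\mathrm E\,\varphi(\varepsilon)\le \mathrm E\,\varphi(Kg)\quad\text{for all convex }\varphi:\mathbb R^n\to[0,\infty). \tag{2.1}
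$$

Inequality (2.1) holds for centered Gaussian errors with covariance at most $K^2I$. It also holds for independent, centered, possibly heteroscedastic sub-Gaussian errors, with $K$ a multiple of their largest sub-Gaussian norm, by symmetrization and comparison [18, Lemma 4.6].

Given $c\ge1$ and weights $w_j\ge0$, the estimator is any
$$
\widehat\beta\in\arg\min_\beta\ \sqrt{\widehat Q(\beta)}+\frac{c}{\sqrt n}\sum_{j=1}^p w_j|\beta_j|. \tag{2.2}
$$
In the notation of [3], $\lambda\gamma_j=c\sqrt n\,w_j$. The homoscedastic choice there is $w_j=\Phi^{-1}(1-\alpha/2p)$.

### 2.1. Balanced loadings

We take $w_j=\tau+b_j$, where $\tau$ is a common level and the $b_j$ are offsets. Define the largest excess of a score over its offset by
$$
M_b(v)=\max_{j\le p}\{|u_j'v|-b_j\}.
$$
We call $b$ **$\pi$-balanced**, for $\pi>0$, if
$$
\Pr\{M_b(g)\le1\}\ge\tfrac12
\quad\text{and}\quad
\Pr\{|u_j'g|-b_j=M_b(g)\in[0,1]\}\ge\pi\ \text{ for every }j. \tag{2.3}
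$$
This property depends only on the Gram matrix $U'U$. It implies
$$
-1\le b_j\le t_\pi:=\Phi^{-1}(1-\pi/2)\le\sqrt{2\log(1/\pi)}. \tag{2.4}
$$
Indeed, the first event in (2.3) is nonempty, and the second requires $|u_j'g|\ge b_j$.

**Algorithm 1 (Computation of balanced offsets).** Let $L=\log(p/\alpha)$, $m=\lceil C_0pL\rceil$ and $B=mp\lceil C_0\sqrt L\rceil$.

0. Draw independent standard Gaussian vectors $g^1,\dots,g^B$, and set $\Omega=\{1,\dots,B\}$.
1. Solve the linear program $\min_{b\in\mathbb R^p}\sum_{r\in\Omega}\{M_b(g^r)\}_++m\sum_jb_j$.
2. If $M_b(g^r)>1$ for some $r\in\Omega$, delete one such $r$ from $\Omega$ and return to step 1. Otherwise output $b$.

**Theorem 1 (Every design can be balanced).** *If $C_0$ is a sufficiently large absolute constant, the following holds for every design with unit columns. With probability at least $1-\alpha$, Algorithm 1 stops after at most $B/4$ deletions, and its output is $\pi$-balanced with*
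$$
\pi=1/\{16p\lceil C_0\sqrt L\rceil\}.
$$

**Remark 1 (Related constructions).** Step 1 is the dual of an assignment problem. Choosing additive weights to equalize the masses of cells goes back to [1]. Condition (2.3) is a relaxed form of the Gaussian Minkowski problem [16]: it asks each facet of the polytope $\{v:M_b(v)\le0\}$ to have Gaussian mass just outside it. Simulation of the score is used in [11] to choose a common penalty level.

### 2.2. The correlation graph

For $0\le\mu\le1$, let $\mathcal G_\mu$ be the graph on $\{1,\dots,p\}$ that joins distinct $j$ and $k$ when $|\mathbb E_n[x_jx_k]|>\mu$. We call $T$ *$d$-separated* in $\mathcal G_\mu$ if distinct elements of $T$ are at graph distance at least $d$. This places no restriction on the degrees of the graph or on the correlations along its edges.

## 3. Finite-sample analysis of $\sqrt{\mathrm{Lasso}}$

In this section $b$ is a fixed $\pi$-balanced vector and $w_j=\tau+b_j$, unless stated otherwise. We require and define
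$$
\tau\ge4+2\sqrt{2\log(1/\alpha)},\qquad W=t_\pi+\sqrt{2\log(s/\alpha)}+2,\qquad \omega=W/\tau. \tag{3.1}
$$

### 3.1. A design impact factor that merges near copies

A *grouping* is a partition of $\{1,\dots,p\}$ into sets $N_j\ni j$, one for each $j\in T$, and a possibly empty remainder $N_0$. Fix a tolerance $\xi\ge0$. Let $\kappa^*(\omega,\xi)$ be the largest $\kappa>0$ such that every $\delta\in\mathbb R^p$ admits a grouping with
$$
\sum_{j\in T}\big\{|u_j'U\delta_{N_j}|+\omega\|\delta_{N_j}\|_{2,n}\big\}-\tfrac12\|\delta_{N_0}\|_1
\le(1+\omega)\frac{\sqrt s}{\kappa}\big(\|\delta\|_{2,n}+\xi\|\delta\|_1\big). \tag{3.2}
$$
Set $\kappa^*=0$ if there is no such $\kappa$. On the left side, each group $N_j$ enters only through its fitted values, so collinearity inside a group is invisible.

**Lemma 1 (Bounds on the design impact factor).**

1. *If $s=1$, then $\kappa^*(\omega,0)\ge1$.*
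2. *For every fixed grouping,*
$$
\kappa^*(\omega,0)\ge\inf\Big\{\frac{\sqrt s\,\|\delta\|_{2,n}}{\sum_{j\in T}\|\delta_{N_j}\|_{2,n}}:\ \|\delta_{N_0}\|_1<2(1+\omega)\sum_{j\in T}\|\delta_{N_j}\|_{2,n}\Big\}.
$$
3. *Adding copies of any regressors, relevant or not, does not decrease $\kappa^*(\omega,\xi)$.*
4. *If $T$ is $(2R+3)$-separated in $\mathcal G_\mu$ for an integer $R\ge1$, then*
$$
\kappa^*(\omega,\xi)\ge1\quad\text{for}\quad\xi=\Big(1-\frac1{2\omega}\Big)_+^R+2\sqrt{s\mu}.
$$
*In particular, $\kappa^*(\omega,0)\ge1$ if $\omega\le1/2$ and $T$ is $5$-separated in $\mathcal G_0$.*

With $N_j=\{j\}$, part 2 bounds $\kappa^*$ below by the unweighted restricted eigenvalue of [3], with cone constant $2(1+\omega)$. In an additive model with one relevant transformation per active covariate, $N_j$ can instead contain all transformations of that covariate.

The next lemma is where balance is used. Write
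$$
J(\delta)=\sum_{j\in T}w_j\varsigma_j\delta_j+\sum_{k\notin T}w_k|\delta_k|
$$
for the directional derivative of the penalty at $\beta_0$.

**Lemma 2 (Balanced loadings control the noise).** *There is a convex set $\mathcal E$, containing $0$, with the following properties. Every random vector $\varepsilon$ obeying (2.1) satisfies $\Pr(\varepsilon/K\in\mathcal E)\ge1-\alpha$. Moreover, if $0<\kappa\le\kappa^*(\omega,\xi)$ and $\Lambda=(\tau+W)\sqrt s/\kappa$, then every $v\in\mathcal E$ satisfies*
$$
v'U\delta-J(\delta)\le\Lambda\big(\|\delta\|_{2,n}+\xi\|\delta\|_1\big)\quad\text{for all }\delta\in\mathbb R^p. \tag{3.3}
$$

The reason is Gaussian isoperimetry. The noise vectors for which regressor $j$ has the largest excess form a set of probability about $1/p$. A typical noise vector therefore lies within about $\sqrt{2\log p}$ of that set, in any dimension. Each point of the set yields a dual certificate for regressor $j$ against all its near copies.

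### 3.2. Finite-sample bounds

The following deterministic lemma holds for arbitrary weights $w_j\ge0$.

**Lemma 3 (From noise control to prediction error).** *Suppose that (3.3) holds with some $\Lambda\geq0$ for $v=0$ and for $v=\varepsilon/K$. Suppose also that, for some $\eta\in(0,1]$,*
$$
c\{\mathbb E_n[\varepsilon^2]\}^{1/2}\ge(1+\eta)K\quad\text{and}\quad\bar\zeta:=c\Lambda/\sqrt n\le\eta/2. \tag{3.4}
$$
*Then $\widehat\delta=\widehat\beta-\beta_0$ satisfies*
$$
\{\mathbb E_n[(f-x'\widehat\beta)^2]\}^{1/2}\le\frac{\sigma_n\bar\zeta}{1-\bar\zeta}+\frac{7c_s}\eta+2\xi\|\widehat\delta\|_1.
$$
*If $c_s=\xi=0$, then also $J(\widehat\delta)\le\Lambda\|\widehat\delta\|_{2,n}/\eta$.*

**Theorem 2 (Prediction error under balanced loadings).** *Assume Condition M and (3.1). Let $0<\kappa\le\kappa^*(\omega,\xi)$ and $\eta\in(0,1]$, and suppose that*
$$
\bar\zeta=\frac{c(\tau+W)}{\kappa}\sqrt{\frac sn}\le\frac\eta2 .
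$$
*Let $\alpha'$ be the probability that the first inequality in (3.4) fails. With probability at least $1-\alpha-\alpha'$,*
$$
\{\mathbb E_n[(f-x'\widehat\beta)^2]\}^{1/2}\le\frac{\sigma_n\bar\zeta}{1-\bar\zeta}+\frac{7c_s}{\eta}+2\xi\Big(\|\beta_0\|_1+\sqrt{n\,\mathbb E_n[y^2]}\Big). \tag{3.5}
$$
*Suppose further that $c_s=\xi=0$. Let $v$ be any random vector obeying (2.1), possibly dependent on $\varepsilon$. With probability at least $1-3\alpha-\alpha'$,*
$$
|\mathbb E_n[v\,x'\widehat\delta\,]|\le\frac{2K\bar\zeta}{c\eta}\,\|\widehat\delta\|_{2,n}. \tag{3.6}
$$

No noise impact factor appears in (3.5). When $\xi=0$, the bound is uniform in the size of the coefficients. The penalty is free of $\sigma$, although $c$ must exceed the scale-free ratio $K/\{\mathbb E_n[\varepsilon^2]\}^{1/2}$.

**Remark 2 (Use in semiparametric problems).** Section 5 of [3] controls terms of the form $\mathbb E_n[v\,x'\widehat\delta\,]$ through a rate for $\|\widehat\delta\|_1$, which near copies can rule out. Inequality (3.6) bounds such terms directly, without sample splitting.

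### 3.3. Equal loadings do not suffice

The following design adapts Example 2 of [12]. Let $n=sm$ with $m\ge4$, and let $\{e_{jk}:1\le j\le s,\ 0\le k<m\}$ be an orthonormal basis of $\mathbb R^n$. The columns of $U$ are
$$
e_{j0}\quad\text{and}\quad\cos\theta\,e_{j0}\pm\sin\theta\,e_{jk}\quad(k\ge1),\qquad \theta=2\arctan(m^{-1/2}).
$$
Let $\beta_0$ equal $\sigma m/\sqrt s$ on each column $e_{j0}$ and zero elsewhere. Take $f=x'\beta_0$, $\sigma>0$ and $\varepsilon\sim N(0,I)$.

**Theorem 3 (Interpolation under equal loadings).** *With unit loadings, this design has $\bar\kappa=1$ in the sense of [3]. Nevertheless, with probability at least $1-se^{-m/2}$, every minimizer of $\widehat Q^{1/2}(\beta)+(\lambda/n)\|\beta\|_1$ interpolates the data, for every $\lambda$ with $0<\lambda\sqrt s/n\le1/\sqrt2$.*

The prediction error is then $\sigma_n$. Here $p<2n$, and the elements of $T$ lie in different components of $\mathcal G_0$. For $m$ of order $\log^2n$, equal loadings are thus inconsistent, while Corollary 1 below gives balanced loadings an error of order $\sigma/\sqrt{\log n}$.

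### 3.4. Two extreme cases

When the regressors are Gaussian, (2.1) can be dropped altogether.

**Theorem 4 (Noiseless data and noise without moments).** *Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, where $n\ge3$ and $\Sigma$ has unit diagonal and may be singular. Let $y_i=x_i'\beta_0+\sigma\varepsilon_i$, where $\varepsilon$ is any random vector independent of the regressors. Define balance and $\kappa^*$ with $U=\Sigma^{1/2}$, assume (3.1), and let $0<\kappa\le\kappa^*(\omega,0)$. Put*
$$
\Lambda=(\tau+W)\sqrt s/\kappa,\qquad N=\sqrt{n-2}-\sqrt{2\log(1/\alpha)}.
$$
*If $2c\Lambda\le N$, then with probability at least $1-4\alpha$,*
$$
\|\Sigma^{1/2}(\widehat\beta-\beta_0)\|\le4c\,\sigma_n\Lambda\sqrt n/N^2 .
$$

Suppose, for example, that $T$ is $5$-separated in the graph of nonzero entries of $\Sigma$, and choose $\tau$ as in (4.1) below. Then a sample size of order $s\log(p/\alpha)$ gives exact recovery of the regression function when $\sigma=0$. For errors with infinite variance, it gives the rate $\sigma_n\sqrt{s\log(p/\alpha)/n}$.

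## 4. Rates under primitive conditions

We now take $b$ from Algorithm 1, run independently of the data, and $\pi$ from Theorem 1. The following level works for every $s$:
$$
\tau=2\big\{t_\pi+\sqrt{2\log(p/\alpha)}+2\big\}. \tag{4.1}
$$
By (2.4), it gives $\max_jw_j/\min_jw_j\le3/2$.

**Corollary 1 (Separation is enough).** *Assume Condition M with $K\geq1$. Take $c=4K$ and $\tau$ from (4.1), and let $T$ be $5$-separated in $\mathcal G_0$. There is an absolute constant $C$ such that, if $n\ge CK^2s\log(p/\alpha)$, then*
$$
\{\mathbb E_n[(f-x'\widehat\beta)^2]\}^{1/2}\le7c_s+CK\sigma_n\sqrt{\frac{s\log(p/\alpha)}n}
$$
*with probability at least $1-2\alpha-\Pr(\mathbb E_n[\varepsilon^2]<1/4)$.*

**Example L (Local dictionaries).** Suppose that each transformation $P_j$ vanishes outside a ball of diameter $h$. The transformations may be discontinuous, may have unrelated shapes, and may satisfy any number of linear relations. The design points are arbitrary. An edge of $\mathcal G_0$ moves the center of the ball by at most $h$. Corollary 1 therefore applies whenever the centers of the relevant transformations are more than $4h$ apart.

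The next result allows small correlations at all distances and identifies the leading constant.

**Corollary 2 (The constant of the orthogonal design).** *Let $\varepsilon\sim N(0,I)$ and $f=x'\beta_0$, with $\|\beta_0\|_1\le\sigma n^a$ for a fixed $a\ge0$. Suppose that $p\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$. Let $T$ be $d_n$-separated in $\mathcal G_\mu$, where $\mu=n^{-2a-2}$ and $d_n/\log n\to\infty$. Fix $\epsilon\in(0,1)$, and take $c=1+\epsilon$, $\tau=\epsilon\sqrt{2\log p}$ and $\alpha=1/\log p$. With probability tending to one,*
$$
\|\widehat\beta-\beta_0\|_{2,n}\le\{(1+\epsilon)^2+o(1)\}\,\sigma\sqrt{2s\log p/n}.
$$

For an orthogonal design in this regime, $2\sigma^2s\log p/n$ is the asymptotic minimax squared error [14]. When $s=1$, separation is vacuous and both corollaries hold for every design.

**Remark 3 (Limits of the results).** Some condition on the support is unavoidable. Zhang, Wainwright and Jordan [26] give a design on which no fixed choice of loadings yields the fast rate for all two-sparse signals. We do not know whether five steps can be reduced. For fixed designs, (2.1) is more restrictive than the moment conditions of [3]. We have not tried to optimize the running time of Algorithm 1.

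## 5. An application to a generic family of supports

Lemma 3 can also be used to tune all $p$ loadings without separation. For a sign vector $\varsigma\in\{-1,0,1\}^p$, define
$$
F(\varsigma,w)=\{q:\ |u_k'q|\le w_k\text{ for all }k,\ \ u_j'q=\varsigma_jw_j\text{ whenever }\varsigma_j\neq0\}.
$$
By linear programming duality, this set is nonempty exactly when vectors with sign $\varsigma$ have the least penalty among all representations of their fitted values. This is the condition $\bar\kappa>0$ of [3]. The distance from the noise to $F$ is the quantity used in [21]. Because the constraints are linear in $(q,w)$, the function $\operatorname{dist}\{v,F(\varsigma,w)\}$ is jointly convex in $(v,w)$.

Let $\mathcal S$ be any family of nonzero sign vectors, and let $\nu$ be a distribution on $\mathcal S$ from which we can sample. Draw $B=\lceil(p+1)/\alpha\rceil$ independent pairs $(\varsigma^r,g^r)\sim\nu\otimes N(0,I)$, and solve the second-order cone program
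$$
\min_{w\ge0,\ \Lambda\ge0}\Lambda\quad\text{subject to}\quad\operatorname{dist}\{\pm g^r,F(\varsigma^r,w)\}\le\Lambda,\quad r\le B. \tag{5.1}
$$
Let $(\widehat w,\widehat\Lambda)$ be the solution with the smallest $\|w\|$.

**Condition A.** There are weights $w^*$, unknown to the analyst, with $F(\varsigma,w^*)\neq\emptyset$ for all $\varsigma\in\mathcal S$. For each $\beta_0$ with sign in $\mathcal S$, and with $f=x'\beta_0$, $\sigma=1$ and $\varepsilon\sim N(0,I)$, the estimator (2.2) with $c=1$ and $w=w^*$ satisfies $\|\widehat\beta-\beta_0\|_{2,n}\le\rho\sigma_n$ with probability at least $3/4$.

**Theorem 5 (Competing with the best loadings).** *Assume Condition A and $\rho_n:=4\rho+\sqrt{2\log(B/\alpha)/n}\le1/6$. Let $(\varsigma,\varepsilon)\sim\nu\otimes N(0,I)$ be independent of the draws in (5.1), and use $c=3$ and $w=\widehat w$. With probability at least $1-2\alpha-\Pr(\mathbb E_n[\varepsilon^2]<4/9)$,*
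$$
\{\mathbb E_n[(f-x'\widehat\beta)^2]\}^{1/2}\le6\sigma_n\rho_n+7c_s
$$
*simultaneously for all $f$ and all $\beta_0$ with sign $\varsigma$.*

The closest earlier work is [13], which tunes the weights of noiseless basis pursuit to a known signal distribution by Monte Carlo descent. Theorem 5 gives a global guarantee for an arbitrary fixed design.

## Appendix A: Proofs of Section 2

**Proof of Theorem 1.** For $C_0\ge3$ we have $\log B\le7L\log C_0$. By a union bound, with probability at least $1-\alpha/3$,
$$
\bar t:=\max_{r,j}|u_j'g^r|\le\sqrt{2\log(6pB/\alpha)}.
$$
For large $C_0$, this implies $mp(\bar t+1)\le B/4$. Steps 1 and 2 take place on this event.

*Step 1 (Termination).* Let $V(\Omega)$ be the value of the linear program. If $|\Omega|\ge mp$, assign $m$ draws to each index $j$, with no draw used twice. Since $\{M_b(g^r)\}_+\ge-b_j$, we get $V(\Omega)\ge0$, and the minimum is attained.

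Taking $b_j\equiv\bar t$ shows that the initial value is at most $mp\bar t$. Each deletion lowers the value by more than one. Deletion number $\lfloor mp\bar t\rfloor+1$ would make it negative while at least $3B/4\ge mp$ draws remained. So the algorithm stops earlier, and $M_b(g^r)\le1$ for at least $3B/4$ draws.

*Step 2 (Balance in the sample).* Lower $b_j$ by a sufficiently small $t>0$ in the final program. The objective changes by $t(k_j-m)$, where $k_j$ counts the retained draws with $|u_j'g^r|-b_j=M_b(g^r)\ge0$. Optimality gives $k_j\ge m$. Thus, for each $j$, at least $m$ draws fall in the second event of (2.3).

*Step 3 (Balance in the population).* We use a sample compression argument [19]. Let $Y^1,\dots,Y^B$ be i.i.d. in $\mathbb R^d$. The probability that some orthant $\{y\le a\}$ of probability less than $\pi_0$ contains at least $k\ge1$ of these points is at most
$$
B^d\Pr\{\mathrm{Bin}(B,\pi_0)\ge k-d\}. \tag{A.1}
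$$
To see this, shrink $a$ to the coordinatewise maximum of the points in the orthant. Then $a=(Y^{r_1}_1,\dots,Y^{r_d}_d)$ for some indices $r_1,\dots,r_d$. Condition on these points and take a union bound over the indices.

The first event in (2.3) is an orthant in the $p$ variables $|u_k'g|$. For fixed $j$, the second is an orthant in the $p+1$ variables $|u_k'g|-|u_j'g|$ for $k\ne j$, and $\pm|u_j'g|$.

Take $\pi=m/(16B)$. For large $C_0$ we have $3B/4-p\ge5B/8$ and $m-p-1\ge m/2$. By (A.1) and the Hoeffding and Chernoff bounds, the probability that some $b$ has the sample properties of Steps 1 and 2 but violates (2.3) is at most
$$
B^pe^{-B/32}+pB^{p+1}(e/8)^{m/2}.
$$
Since $B\ge m\ge C_0pL$, this is at most $2\alpha/3$ for large $C_0$. $\square$

## Appendix B: Proofs of Section 3

**Proof of Lemma 1.** The left side of (3.2) is at most $(1+\omega)\sum_{j\in T}\|\delta_{N_j}\|_{2,n}-\|\delta_{N_0}\|_1/2$. This gives part 2. Part 1 follows by placing all indices in one group.

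For part 3, add the coefficient of each copy to that of its original, and choose a grouping for the resulting vector. Place each copy in the same set as its original. The fitted values of the groups are unchanged, and the two $\ell_1$ norms in (3.2) can only increase.

For part 4, fix $\delta$ and put $\vartheta=(1-1/(2\omega))_+$. The balls of radius $R+1$ around the elements of $T$ are disjoint.

*Step 1 (Choice of the groups).* Fix $j\in T$. Let $t_r$ be the $\ell_1$ mass of $\delta$ at distances in $(r,R+1]$ from $j$, so that $t_{R+1}=0$. There is $r\in\{1,\dots,R\}$ with
$$
\omega(t_r-t_{r+1})-t_r/2\le\omega(\vartheta t_r-t_{r+1})\le\omega\vartheta^Rt_1.
$$
Indeed, either $t_{r+1}\ge\vartheta t_r$ for some such $r$, or $t_R\le\vartheta^{R-1}t_1$ and $r=R$ works.

Let $N_j$ be the ball of radius $r$ around $j$, and let $m_j=t_r-t_{r+1}$ be the mass at distance $r+1$. The mass $t_r$ lies in $N_0$. Summing over $j$ gives
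$$
\omega\sum_{j\in T}m_j-\tfrac12\|\delta_{N_0}\|_1\le\omega\vartheta^R\|\delta\|_1. \tag{B.1}
$$

*Step 2 (Norms of the groups).* Put $h=U\delta$, $h_j=U\delta_{N_j}$ and $a_j=(\|h_j\|-m_j)_+$. Let $q=\sum_ja_jh_j/\|h_j\|$, omitting terms with $h_j=0$. The indices outside $N_j$ that are adjacent to it carry mass $m_j$, so
$$
h_j'h\ge\|h_j\|(\|h_j\|-m_j)-\mu\|\delta_{N_j}\|_1\|\delta\|_1.
$$
Distinct groups $N_j$, $j\in T$, are not adjacent, and $a_j\le\|h_j\|$. Hence
$$
q'h\ge\sum_ja_j^2-\mu\|\delta\|_1^2,\qquad\|q\|^2\le\sum_ja_j^2+\mu\|\delta\|_1^2.
$$
From $\|h\|^2\ge2q'h-\|q\|^2$ we obtain $\sum_ja_j^2\le\|h\|^2+3\mu\|\delta\|_1^2$. Therefore
$$
\sum_{j\in T}\|h_j\|\le\sum_{j\in T}m_j+\sqrt s\,\big(\|h\|+\sqrt{3\mu}\,\|\delta\|_1\big). \tag{B.2}
$$

*Step 3 (Projections on the relevant regressors).* The group $N_j$ contains all neighbors of $j$, so $|u_j'h_j|\le|u_j'h|+\mu\|\delta\|_1$. For any choice of signs, $\|\sum_{j\in T}\pm u_j\|\le\sqrt s+s\sqrt\mu$. Using $\|h\|\le\|\delta\|_1$ and $\mu\le\sqrt\mu$, we get
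$$
\sum_{j\in T}|u_j'h_j|\le\sqrt s\,\big(\|h\|+2\sqrt{s\mu}\,\|\delta\|_1\big). \tag{B.3}
$$
Adding (B.1), $\omega$ times (B.2), and (B.3) gives (3.2) with $\kappa=1$. $\square$

**Proof of Lemma 2.** The set
$$
A_j=\{a:\ |u_k'a|-b_k\le u_j'a-b_j\text{ for all }k,\quad0\le u_j'a-b_j\le1\}
$$
is closed and convex. The second event in (2.3) is $\{g\in A_j\cup(-A_j)\}$, so $\Pr(g\in A_j)\ge\pi/2=\Phi(-t_\pi)$. Define the convex set
$$
\mathcal E=\{v:\ M_b(v)\le\tau/2,\quad\operatorname{dist}(v,\varsigma_jA_j)\le W-1\text{ for all }j\in T\}.
$$
By (2.4), $M_b(0)\le1$. Also $\operatorname{dist}(0,A_j)\le t_\pi$, since otherwise $A_j$ would lie in a half-space of probability less than $\Phi(-t_\pi)$. Thus $0\in\mathcal E$.

*Step 1 (Probability of $\mathcal E$).* The Gaussian isoperimetric inequality [5] states that $\Pr(g\in A)\ge\Phi(a)$ implies $\Pr\{\operatorname{dist}(g,A)\le r\}\ge\Phi(a+r)$ for all $r\ge0$. The function $M_b$ is 1-Lipschitz. Hence each of the convex functions
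$$
\varphi=M_b-1\qquad\text{and}\qquad\varphi=\operatorname{dist}(\cdot,\varsigma_jA_j)-t_\pi
$$
satisfies $\Pr\{\varphi(g)>r\}\le1-\Phi(r)$ for $r\ge0$. By Markov's inequality and (2.1), for $t\ge0$,
$$
\Pr\{\varphi(\varepsilon/K)>t+1\}\le\mathrm E\{\varphi(g)-t\}_+\le\int_t^\infty\{1-\Phi(r)\}\,dr\le\tfrac12e^{-t^2/2}.
$$
Take $t=\sqrt{2\log(1/\alpha)}$ for the first function and $t=\sqrt{2\log(s/\alpha)}$ for the other $s$. A union bound and (3.1) give $\Pr(\varepsilon/K\in\mathcal E)\ge1-\alpha$.

*Step 2 (One certificate for each relevant regressor).* Let $v\in\mathcal E$ and $j\in T$. Choose $a\in\varsigma_jA_j$ with $\|v-a\|\le W-1$, and set
$$
q=a+\{\tau-M_b(a)\}\varsigma_ju_j.
$$
We have $0\le M_b(a)\le1\le\tau$, and the columns are unit vectors. It follows that
$$
|u_k'q|\le b_k+\tau=w_k\ \text{ for all }k,\qquad u_j'q=\varsigma_jw_j.
$$
For any grouping, $N_j\cap T=\{j\}$, so $q'U\delta_{N_j}\le J(\delta_{N_j})$. Moreover, $v-q$ is the sum of $-\tau\varsigma_ju_j$ and a vector of norm at most $W$. Consequently
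$$
v'U\delta_{N_j}-J(\delta_{N_j})\le\tau|u_j'U\delta_{N_j}|+W\|\delta_{N_j}\|_{2,n}.
$$
On the remainder, $|u_k'v|\le w_k-\tau/2$ gives
$$
v'U\delta_{N_0}-J(\delta_{N_0})\le-\tau\|\delta_{N_0}\|_1/2.
$$
Summing, $v'U\delta-J(\delta)$ is at most $\tau$ times the left side of (3.2), for every grouping. This proves (3.3). $\square$

**Proof of Lemma 3.** Put $a_0=\varepsilon/\|\varepsilon\|$, $h=U\widehat\delta$, $\widehat\sigma=\widehat Q^{1/2}(\widehat\beta)$ and $\chi=\xi\|\widehat\delta\|_1$. Let $r=n^{-1/2}(f(z_i)-x_i'\beta_0)_{i\le n}$, so that $\|r\|=c_s$. We must bound $\|d\|$, where $d=h-r$.

The optimality conditions give a vector $\widehat a$ with $\|\widehat a\|\le1$ and $n^{-1/2}y-U\widehat\beta=\widehat\sigma\widehat a$, such that $U'\widehat a$ is a subgradient at $\widehat\beta$ of the penalty in (2.2). Thus
$$
d=\sigma_na_0-\widehat\sigma\widehat a,\qquad\widehat a'h\ge cJ(\widehat\delta)/\sqrt n. \tag{B.4}
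$$
Inequality (3.3) holds on the whole segment from $0$ to $\varepsilon/K$. By (3.4) and (B.4), for $0\le t\le1+\eta$,
$$
t\,a_0'h\le cJ(\widehat\delta)/\sqrt n+\bar\zeta(\|h\|+\chi)\le\widehat a'h+\bar\zeta(\|h\|+\chi). \tag{B.5}
$$

*Case 1: $\sigma_n\le(1+\eta)\widehat\sigma$.* If $\widehat\sigma=0$, then $d=0$. Otherwise, take $t=\sigma_n/\widehat\sigma$ in (B.5) to get $d'h\le\widehat\sigma\bar\zeta(\|h\|+\chi)$. Since $2d'h=\|d\|^2+\|h\|^2-c_s^2$,
$$
\|d\|^2\le c_s^2+2\widehat\sigma\bar\zeta(\|h\|+\chi)-\|h\|^2\le c_s^2+(\widehat\sigma\bar\zeta+\chi)^2.
$$
Using $\widehat\sigma\le\sigma_n+\|d\|$ gives $(1-\bar\zeta)\|d\|\le\sigma_n\bar\zeta+c_s+\chi$. The bound follows because $\bar\zeta\le1/2$.

*Case 2: $\sigma_n>(1+\eta)\widehat\sigma$.* The vector $q=(1+\eta)a_0-\widehat a$ satisfies $\eta\le q'a_0\le\|q\|\le3$. Also,
$$
d=\widehat\sigma q+\{\sigma_n-(1+\eta)\widehat\sigma\}a_0,
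$$
with both coefficients nonnegative. By the triangle inequality, $q'd\ge\eta\|d\|$. Taking $t=1+\eta$ in (B.5) gives
$$
\eta\|d\|\le q'h-q'r\le\bar\zeta(\|d\|+c_s+\chi)+3c_s.
$$
Since $\bar\zeta\le\eta/2$, we obtain $\|d\|\le7c_s/\eta+\chi$.

Finally, let $c_s=\xi=0$. Then $h=d$. Since $\|\widehat a\|=1$ whenever $\widehat\sigma>0$,
$$
(a_0-\widehat a)'h=(\sigma_n+\widehat\sigma)(1-a_0'\widehat a)\ge0.
$$
So $a_0'h\ge cJ(\widehat\delta)/\sqrt n$ by (B.4). The first inequality in (B.5), with $t=1+\eta$, now yields $\eta J(\widehat\delta)\le\Lambda\|h\|$. $\square$

**Proof of Theorem 2.** Comparing the objective at $\widehat\beta$ and at zero, and using $cw_j\ge1$, gives $\|\widehat\beta\|_1\le\sqrt{n\mathbb E_n[y^2]}$. Lemmas 2 and 3 then give (3.5).

Both $v$ and $-v$ obey (2.1), so $\pm v/K\in\mathcal E$ with probability at least $1-2\alpha$. On the intersection of these events, (3.3) and the last part of Lemma 3 give
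$$
|v'U\widehat\delta|\le K(1+1/\eta)\Lambda\|\widehat\delta\|_{2,n}.
$$
Dividing by $\sqrt n$ proves (3.6). $\square$

**Proof of Theorem 3.** Recall that $\bar\kappa$ is the infimum of $\sqrt s\|\delta\|_{2,n}/(\|\beta_0\|_1-\|\beta_0+\delta\|_1)$ over all $\delta$ with a positive denominator. The vector $q=\sum_je_{j0}$ satisfies $\|U'q\|_\infty\le1$ and $q'U\beta_0=\|\beta_0\|_1$. The denominator is therefore at most $-q'U\delta\le\sqrt s\|\delta\|_{2,n}$, with equality at $\delta=-\beta_0$. Hence $\bar\kappa=1$.

Let $Y=n^{-1/2}y$, with coordinates $Y_{jk}$ in the given basis. With probability at least $1-se^{-m/2}$, the noise component of $Y$ has norm at most $2\sigma/\sqrt s$ in every block. We have $\cot\theta\le\sqrt m/2$ and $1+m(m-1)/4\le m^2/4$. On that event, the Cauchy–Schwarz inequality gives
$$
Y_{j0}\ge\cot\theta\sum_{k\ge1}|Y_{jk}|\quad\text{for all }j.
$$
Thus $Y=U\bar\beta$ for some $\bar\beta\ge0$ supported on the columns $e_{j0}$ and $\cos\theta\,e_{j0}+\operatorname{sign}(Y_{jk})\sin\theta\,e_{jk}$.

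Put $\ell=\lambda/n$ and
$$
a=\ell\sum_j\Big\{e_{j0}+m^{-1/2}\sum_{k\ge1}\operatorname{sign}(Y_{jk})e_{jk}\Big\}.
$$
Then $\|a\|^2<2s\ell^2\le1$. Since $m^{-1/2}\sin\theta=1-\cos\theta$, we also have $\|U'a\|_\infty\le\ell$ and $a'Y=\ell\|\bar\beta\|_1$. For every $\beta$, therefore,
$$
\|Y-U\beta\|+\ell\|\beta\|_1\ge\|Y-U\beta\|+a'U\beta\ge\ell\|\bar\beta\|_1+(1-\|a\|)\|Y-U\beta\|.
$$
The objective at $\bar\beta$ equals $\ell\|\bar\beta\|_1$, so every minimizer has $U\beta=Y$. $\square$

**Proof of Theorem 4.** We combine Lemma 2 with the comparison method of [23]. We use Gordon's inequality [15] in the following form [24, Theorem 3]. Let $Z_1$ be a standard Gaussian matrix, and let $g_1,g_2$ be independent standard Gaussian vectors whose dimensions are its numbers of rows and columns. For a finite set $H$ of unit vectors, any $\psi:H\to\mathbb R$ and any real $t$,
$$
\Pr\Big[\min_{h\in H}\{\|Z_1h\|+\psi(h)\}<t\Big]\le2\Pr\Big[\min_{h\in H}\{\|g_1\|+g_2'h+\psi(h)\}\le t\Big].
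$$

Write the design matrix as $ZU$ with $Z$ standard Gaussian. Condition on $\varepsilon$, and rotate so that $\sigma\varepsilon=(\sqrt n\sigma_n,0,\dots,0)'$. Let $g'$ be the first row of $Z$, and let $Z_1$ contain the other rows. Choose an angle $\phi$ with $\sin\phi=2c\Lambda/N$ and $\cos\phi\ge0$, and define the positively homogeneous function
$$
\Psi(\delta)=\sin\phi\,\|Z_1U\delta\|-\cos\phi\,g'U\delta+cJ(\delta).
$$
Optimality and the Cauchy–Schwarz inequality give
$$
\sqrt n\sigma_n\ge\|\sigma\varepsilon-ZU\widehat\delta\|+cJ(\widehat\delta)\ge\sqrt n\sigma_n\cos\phi+\Psi(\widehat\delta).
$$
Hence $\Psi(\widehat\delta)\le\sqrt n\sigma_n\sin^2\phi$.

Apply Gordon's inequality conditionally on $g$, along finite sets increasing to a dense subset of $\{\delta:\|U\delta\|=1\}$. With the standard Gaussian vector $v=g\cos\phi-g_2\sin\phi$, we obtain
$$
\Pr\Big\{\inf_{\|U\delta\|=1}\Psi(\delta)<c\Lambda\Big\}
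\le2\Pr\Big\{\sin\phi\,\|g_1\|+\inf_{\|U\delta\|=1}[cJ(\delta)-v'U\delta]\le c\Lambda\Big\}.
$$
If $v\in\mathcal E$, then $v/c\in\mathcal E$, and the infimum on the right is at least $-c\Lambda$ by Lemma 2. Gaussian concentration and $\mathrm E\|g_1\|\ge\sqrt{n-2}$ give $\|g_1\|>N$ with probability at least $1-\alpha$. So the right side is at most $4\alpha$. Outside the event on the left,
$$
c\Lambda\|U\widehat\delta\|\le4c^2\Lambda^2\sqrt n\sigma_n/N^2.\qquad\square
$$

## Appendix C: Proofs of Section 4

**Proof of Corollary 1.** The choice (4.1) satisfies (3.1) and gives $\omega\le1/2$. By Theorem 1 and (2.4), $\tau+W$ is at most an absolute multiple of $\sqrt{\log(p/\alpha)}$. Apply Lemma 1(4) and Theorem 2 with $\kappa=\eta=1$ and $\xi=0$. $\square$

**Proof of Corollary 2.** Theorem 1 and (2.4) give $W\le\{1+o(1)\}\sqrt{2\log p}$. For large $n$, (3.1) holds and $\omega\le2/\epsilon$. Lemma 1(4), with $R=\lfloor(d_n-3)/2\rfloor$, allows $\kappa=1$ and
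$$
\xi\le(1-\epsilon/4)^R+2\sqrt s\,n^{-a-1}\le3\sqrt s\,n^{-a-1}.
$$
Apply Theorem 2 with $K=1$ and $\eta=\epsilon/2$. We have
$$
\bar\zeta\le\{(1+\epsilon)^2+o(1)\}\sqrt{2s\log p/n}\to0,
$$
and $\mathbb E_n[\varepsilon^2]\to1$ in probability. Since $\{\mathbb E_n[y^2]\}^{1/2}\le\sigma n^a+\sigma_n$, the last term of (3.5) is $O_P(\sigma\sqrt{s/n})$, which is negligible. $\square$

## Appendix D: Proofs of Section 5

**Proof of Theorem 5.**

*Step 1 (Accuracy forces a nearby certificate).* Fix $\varsigma\in\mathcal S$, and apply Condition A to $\beta_0=k\varsigma$ for $k=1,2,\dots$, with the same noise $g$. With probability at least $3/4$, the accuracy bound holds for infinitely many $k$.

For those $k$ the residual is nonzero, because $\rho<1$. Its direction $\widehat a_k$ satisfies $\|\widehat a_k-g/\|g\|\|\le2\rho$. Put $q_k=\sqrt n\,\widehat a_k$, and fix $q^\circ\in F(\varsigma,w^*)$. The optimality conditions give $|u_j'q_k|\le w_j^*$ for all $j$, and
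$$
q_k'U\widehat\beta=\sum_jw_j^*|\widehat\beta_j|\ge (q^\circ)'U\widehat\beta.
$$
Along this subsequence, $U\widehat\beta/k\to U\varsigma$. Any limit point $q$ of $q_k$ therefore satisfies $q'U\varsigma\ge\sum_jw_j^*|\varsigma_j|$, which forces $q\in F(\varsigma,w^*)$. Thus, with probability at least $3/4$,
$$
\operatorname{dist}\{\sqrt n\,g/\|g\|,F(\varsigma,w^*)\}\le2\rho\sqrt n.
$$

*Step 2 (The value of the program).* The convex set
$$
\mathcal C=\{v:\operatorname{dist}\{v,F(\varsigma,2w^*)\}\le4\rho\sqrt n\}
$$
contains $2\sqrt n\,g/\|g\|$ with probability at least $3/4$. It therefore contains two antipodal points, and hence the origin. Since $\Pr(\|g\|>2\sqrt n)\le1/4$, it follows that $\Pr(g\in\mathcal C)\ge1/2$.

By Gaussian isoperimetry and a union bound over the $2B$ constraints, $(2w^*,\sqrt n\rho_n)$ is feasible for (5.1) with probability at least $1-\alpha$. On this event, $\widehat\Lambda\le\sqrt n\rho_n$.

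*Step 3 (A new draw).* We use the scenario argument of [9]. The program is feasible at $w=0$. Its minimum is attained, since truncating each $w_j$ at $\Lambda+\max_r\|g^r\|$ preserves feasibility. The tie-breaking rule makes the solution unique.

Add $(\varsigma,\varepsilon)$ as draw number $B+1$. Call a draw essential if deleting it changes the solution. There are at most $p+1$ essential draws. Otherwise, deleting them one at a time would give $p+2$ strictly better points in $\mathbb R^{p+1}$, each violating only the constraints of its own draw. The strictly better points, those with smaller $\Lambda$ or with equal $\Lambda$ and smaller $\|w\|$, form a convex set. Radon's theorem would then give a strictly better point satisfying every constraint, which is impossible.

By exchangeability, $(\widehat w,\widehat\Lambda)$ violates the constraints of the new draw with probability at most $(p+1)/(B+1)\le\alpha$.

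*Step 4 (Conclusion).* Every $q\in F(\varsigma,\widehat w)$ satisfies $q'U\delta\le J(\delta)$. On the events of Steps 2 and 3, (3.3) therefore holds with $\Lambda=\sqrt n\rho_n$ and $\xi=0$ for $v=\pm\varepsilon$, and hence for $v=0$. Apply Lemma 3 with $K=\eta=1$, $c=3$ and $\bar\zeta=3\rho_n\le1/2$. $\square$
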